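# The memory cost of the inlier–outlier gap in robust max-min diversification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust max-min diversification asks for $k$ input points with the largest minimum pairwise distance, avoiding the $z$ points that are farthest from their nearest neighbors. Pietracaprina, Pucci and Zanon recently gave a one-pass algorithm for inputs in which the nearest-neighbor distances of inliers and outliers differ by at least $g$ times the optimum. On data of intrinsic dimension $D$, it builds a $(1+\varepsilon)$-coreset of $O((k+z)\min\{\varepsilon,g\}^{-D})$ points. We determine how far this bound can be improved in $\mathbb R^d$, for every fixed $d\ge2$ and every real $D\in[1,d]$. Up to logarithmic factors, and for $k>2d$, the optimal memory is
$$z+k\big(\varepsilon^{-D}+g^{-\tau_d(D)}\big)\ \text{ in insertion-only streams},\qquad z+k\big(\varepsilon^{-D}+g^{-1-\tau_d(D-1)}\big)\ \text{ in sliding windows}.$$
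Here $\tau_d$ is an explicit function, equal to $\sum_{i=1}^{d-1}2^{-\lceil i/D\rceil}$ at positive integers $D$. Thus the exponent $D$ is optimal for the accuracy. For the gap it can always be lowered in insertion-only streams, but by an amount that vanishes exponentially as $d$ grows. The lower bounds hold for arbitrary randomized algorithms, and their gap terms hold for every constant approximation ratio. The matching algorithms are deterministic and do not need to know $D$.

## 1 Introduction

The goal of *max-min diversification* is to choose $k$ points of a dataset $X$ so that the closest two are as far apart as possible. This objective rewards isolated points, which are often noise. Amagata [3] therefore introduced a robust variant, in which the $z$ points with the largest nearest-neighbor distances are *outliers* and may not be chosen.

The variant poses a particular difficulty in a stream. Whether a new point is feasible may depend on a single neighbor that went by long before. Known algorithms rely on a *separation assumption*: if $\ell$ is the optimal value, then nearest-neighbor distances are at least $\alpha\ell$ for outliers and at most $\beta\ell$ for inliers. We call $g=\alpha-\beta$ the *gap*. The narrower the gap, the more precisely an algorithm must remember the past. This paper determines the memory that this requires on Euclidean data.

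### 1.1 Previous work

Without outliers, the farthest-first heuristic GMM is a $2$-approximation [18], and small streaming coresets exist in doubling metrics [11]. For $k$-center with outliers, where the outliers depend on the solution, de Berg, Biabani and Monemizadeh [8] proved a tight $\Theta(k\varepsilon^{-d}+z)$ bound for deterministic streaming coresets. They also showed that the product $kz\varepsilon^{-d}$ is needed in sliding windows.

For nearest-neighbor outliers, the best published streaming algorithm is that of Pietracaprina, Pucci and Zanon [17, Theorem 4]. It maintains one net, fine enough both to preserve diversity and to recognize the outliers. In doubling dimension $D$ this takes $O((k+z)\min\{\varepsilon,g\}^{-D})$ points. The result comes with no lower bound, and it raises three questions.

- Must the memory grow as the gap closes, even if a crude approximation is enough?
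- Is $D$ the right exponent, either for $1/\varepsilon$ or for $1/g$?
- What changes in a sliding window, where an inlier becomes an outlier when its neighbors expire?

The closest geometric results concern convex approximation. Dudley [15] and Bronshtein and Ivanov [10] approximate a convex body of unit diameter within $\eta$ by a polytope with $O(\eta^{-(d-1)/2})$ facets or vertices. The same exponent appears for kernels [1] and for nearest-neighbor queries that are well separated from the data [5]. The exponent $(d+1)/2$ appears in the sliding-window diameter algorithm of Chan and Sadjad [12]. Refinements of Dudley's bound are known in terms of surface area and volume [4, 6]. None of these bounds accounts for the intrinsic dimension of the data.

### 1.2 Our contribution

We answer all three questions in $\mathbb R^d$. Intrinsic dimension is measured by the covering property on which the analysis of [17] rests (Section 2.3), and the function $\tau_d$ is defined in Section 2.4. We prove the following.

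- **Lower bounds** (Theorem 2). Any constant-factor approximation needs $\Omega(z+kg^{-\tau_d(D)})$ bits in insertion-only streams, and $\Omega(z+kg^{-1-\tau_d(D-1)})$ bits in sliding windows. A $(1+\varepsilon)$-approximation also needs $\Omega(k\varepsilon^{-D})$ bits.
- **Matching algorithms** (Theorems 3 and 4). Deterministic algorithms store this many points, up to logarithmic factors. In insertion-only streams the memory depends neither on the stream length nor on the aspect ratio.

Some values of the exponent of $1/g$ are shown below.

| Data | Bound of [17] | Optimal, insertion-only | Optimal, sliding window |
|---|---|---|---|
| $D=1$ in $\mathbb R^d$ | $1$ | $1-2^{1-d}$ | $1$ |
| $D=2$ in $\mathbb R^3$ | $2$ | $1$ | $7/4$ |
| $D=2$ in $\mathbb R^4$ | $2$ | $5/4$ | $15/8$ |
| $D=3$ in $\mathbb R^7$ | $3$ | $9/4$ | $11/4$ |
| $D=d$ | $d$ | $(d-1)/2$ | $(d+1)/2$ |

Both exponents come from one extremal question. How long can a sequence in a $D$-dimensional set be, if each term is closer by $\eta$ to some distant query than all earlier terms are? We call such a sequence a *ladder*, and we determine its maximum length up to one logarithmic factor.

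**Organization of the paper.** Section 2 fixes the definitions and evaluates $\tau_d$. Section 3 studies ladders. Section 4 proves the lower bounds, and Section 5 gives the algorithms.

## 2 Preliminaries

Throughout, $d\ge2$ is fixed, $m=d-1$, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{dist}(u,S)=\min_{x\in S}\|u-x\|$.

### 2.1 Problem definition

For a finite set $S$, let $div(S)$ be the least distance between two of its points. Given $X\subset\mathbb R^d$, $k\ge2$ and $z\ge1$, let $X_{out}$ consist of the $z$ points $x$ with the largest values of $\operatorname{dist}(x,X\setminus\{x\})$, and let $X_{in}=X\setminus X_{out}$. We write $\ell$ for the largest diversity of $k$ inliers. A *$\rho$-approximation* is a set of $k$ inliers of diversity at least $\ell/\rho$. A subset of $X$ that contains one is a *$\rho$-coreset*.

The separation assumption of [17] states that, for some $\alpha>1$ and $\beta=\alpha-g<\alpha$,
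$$\operatorname{dist}(x,X\setminus\{x\})\ge\alpha\ell\quad(x\in X_{out}),\qquad \operatorname{dist}(x,X\setminus\{x\})\le\beta\ell\quad(x\in X_{in}).$$
Increasing $\beta$ only weakens the assumption. We therefore take $g\le1/2$, so that $\beta>1/2$.

### 2.2 Computational models

In the *insertion-only* model, $X$ is the whole stream. In the *sliding-window* model, $X$ consists of the last $n$ points, or of all points if fewer have arrived. The algorithm must then answer correctly whenever the current window satisfies the separation assumption. It is given bounds $\ell_0\le\ell\le\Delta\ell_0$, for instance from the aspect ratio. In both models the stream is read once, and its points are distinct.

Upper bounds count stored points, timestamps and counters. Lower bounds count bits and make no assumption about what is stored. They use the Index problem, as is common for geometric streams (see, e.g., [2]).

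**Fact 1** ([16]). *Suppose that Alice holds $N$ bits, Bob holds an index, and Alice sends Bob one message. If Bob can recover the indexed bit with probability at least $2/3$, then the message has $\Omega(N)$ bits, even with shared randomness.*

### 2.3 Intrinsic dimension

**Definition 1.** A set is *$D$-dimensional with constant $\Lambda$* if, for all $0<r\le R$, its intersection with any ball of radius $R$ can be covered by at most $\Lambda(R/r)^D$ balls of radius $r$.

This is Assouad's notion of dimension. It passes to subsets and scaled copies, and bi-Lipschitz maps change only the constant. A set of doubling dimension $D$ satisfies it with $\Lambda=4^D$, so our upper bounds apply to such sets. The size analysis of [17] uses the doubling dimension only through this property, so its bound applies to our hard instances. (Their doubling dimension in the strict sense may exceed $D$ by a constant depending on $d$.) Hidden constants may depend on $d$ and $\Lambda$.

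### 2.4 The exponent

For $a,t\ge0$, let $\varphi(a,t)=\min\{a,\max\{0,t-a\}\}$, which is the length of $[a,2a]\cap[0,t]$. For real $D\ge0$, define
$$\tau_d(D)=\max_{a\in[0,1]^m}\ \min_{t\in[0,1]}\Big(D(1-t)+\sum_{i=1}^m\varphi(a_i,t)\Big).\tag{1}$$
Taking $t=0$ shows that $\tau_d(0)=0$.

**Lemma 1.** *Let $D>0$.*

1. *If $D$ is an integer, then $\tau_d(D)=\sum_{i=1}^m2^{-\lceil i/D\rceil}$.*
2. *In general, $D\big(1-2^{-\lfloor m/\lceil D\rceil\rfloor}\big)\le\tau_d(D)\le D\big(1-(1+1/D)^{-m}\big)$.*

*Proof.* (1) Take $a_i=2^{-\lceil i/D\rceil}$. The intervals $[a_i,2a_i]$ lie in $[0,1]$ and cover almost every point at most $D$ times. Their parts in $[t,1]$ thus have total length at most $D(1-t)$, which gives $\tau_d(D)\ge\sum_ia_i$.

For the converse, put $q=\lfloor m/D\rfloor$, $\lambda_0=2^{-q}$, and $\lambda_j=2^{j-1-q}$ for $1\le j\le q$. These weights sum to $1$, and $\lambda_0+\dots+\lambda_{j-1}=\lambda_j$. We claim that, for every $a\in[0,1]$,
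$$\sum_{j=0}^q\lambda_j\varphi(a,2^{-j})\le2^{-q-1}.$$
If $a\le2^{-q-1}$, use $\varphi\le a$. If $a\ge1/2$, only $j=0$ contributes, and $\varphi(a,1)\le1/2$. Otherwise $2^{-j-1}\le a\le2^{-j}$ for some $1\le j\le q$, and the sum is at most $\lambda_ja+\lambda_j(2^{-j}-a)=2^{-q-1}$.

Now average the expression in (1) over $t=2^{-j}$ with weights $\lambda_j$. Since $\sum_j\lambda_j2^{-j}=2^{-q}+q2^{-q-1}$, we obtain
$$\tau_d(D)\le D(1-2^{-q})+(m-qD)2^{-q-1}=\sum_{i=1}^m2^{-\lceil i/D\rceil}.$$

(2) Let $c=\lceil D\rceil$ and $a_i=2^{-\lceil i/c\rceil}$. The intervals $[a_i,2a_i]$ cover $[2^{-\lfloor m/c\rfloor},1]$ at least $D$ times almost everywhere, which proves the left inequality.

For the right one, sort a maximizer as $a_1\le\dots\le a_m$, and put $a_{m+1}=1$ and $b=1-\tau_d(D)/D$. Taking $t=a_{j+1}$ in (1) gives $a_{j+1}\le b+(a_1+\dots+a_j)/D$ for $0\le j\le m$. By induction, $a_{j+1}\le b(1+1/D)^j$. The case $j=m$ is the claim. ∎

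## 3 Ladders in low-dimensional sets

This section contains the geometry behind both the lower bounds and the algorithms. Data points lie in the unit cube, and queries lie on the surrounding *frame* $\Gamma=\partial[-1,2]^d$.

**Definition 2.** A sequence $x_1,\dots,x_M\in[0,1]^d$ is an *$\eta$-ladder* if there are witnesses $u_i\in\Gamma$ such that $\|u_i-x_j\|\ge\|u_i-x_i\|+\eta$ for all $j<i$. It is *$\eta$-exposed* if the inequality holds for all $j\ne i$.

### 3.1 Upper bound

We first treat ladders of affine functions. As in Dudley's argument [15], each term is charged to part of an offset of a convex set. As in [4], a convex region is played against its polar. Here the offset is taken at every scale $R$, and each term is charged at a scale suited to its shape.

**Theorem 1.** *Let $D\ge1$, $\eta\in(0,1/2]$ and $U=[-1,2]^m$. Let $L_i(p)=\langle p,y_i\rangle+c_i$, for $1\le i\le M$, be affine functions on $\mathbb R^m$ such that:*

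- *for every $i$, some $u_i\in U$ satisfies $L_i(u_i)\ge L_j(u_i)+\eta$ for all $j<i$;*
- *for every $R\in[\eta,1]$, the points $(y_i,c_i)\in\mathbb R^d$ can be covered by $O(R^{-D})$ balls of radius $R$.*

*Then $M=O\big(\eta^{-1-\tau_d(D-1)}\log(1/\eta)\big)$.*

*Proof.* Let $\Phi_i=\max_{j\le i}L_j$. For $i\ge2$, define
$$\psi_i=\Phi_{i-1}-L_i,\qquad V_i=\{p\in U:\psi_i(p)\le0\},\qquad V_i'=\tfrac12(u_i+V_i).$$
The function $\psi_i$ is convex and $\psi_i(u_i)\le-\eta$. Hence $V_i$ is a convex body, and $\psi_i\le-\eta/2$ on $V_i'\subseteq V_i$. Fix $R\in[\eta,1]$ and set
$$W_i=\{\xi\in\mathbb R^m:\ \|\xi\|\le R,\ \ |\langle\xi,p-p'\rangle|\le\eta/4\ \text{ for all }p,p'\in V_i\},$$
$$Y_i=y_i+RV_i'+W_i,\qquad G_i(y)=\min_{p\in U}\Big(\Phi_i(p)-\langle p,y\rangle+\tfrac R2\|p\|^2\Big).$$
The functions $G_i$ are defined for all $i\ge1$, and $G_1\le G_2\le\cdots$.

*Step 1: $G_i\ge G_{i-1}+\eta/4$ on $Y_i$.* Let $y=y_i+Rp_0+\xi$, with $p_0\in V_i'$ and $\xi\in W_i$. Put $\kappa=c_i-\langle p_0,\xi\rangle-\frac R2\|p_0\|^2$. Completing the square gives, for every $j$,
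$$G_j(y)=\kappa+\min_{p\in U}\Big((\Phi_j-L_i)(p)-\langle p-p_0,\xi\rangle+\tfrac R2\|p-p_0\|^2\Big).$$
The choice $p=p_0$ yields $G_{i-1}(y)\le\kappa-\eta/2$ and $G_i(y)\le\kappa$.

To bound $G_i(y)$ from below, note that $\Phi_i-L_i=\max\{\psi_i,0\}$. If $p\in V_i$, the minimized expression is at least $-\eta/4$ by the definition of $W_i$. If $p\in U\setminus V_i$, choose $\lambda\in(0,1)$ with $\psi_i(p_0+\lambda(p-p_0))=0$. Convexity and the definition of $W_i$ give
$$\psi_i(p)\ge\frac{(1-\lambda)\eta}{2\lambda},\qquad|\langle p-p_0,\xi\rangle|\le\frac{\eta}{4\lambda}.$$
The expression is then at least $(1/\lambda-2)\eta/4\ge-\eta/4$. Altogether,
$$G_{i-1}(y)+\eta/4\ \le\ \kappa-\eta/4\ \le\ G_i(y)\ \le\ \kappa.\tag{2}$$

*Step 2: packing.* By (2) and the monotonicity of the $G_i$, the sets
$$Z_i=\{(y,h):\ y\in Y_i,\ \ G_i(y)-\eta/4<h\le G_i(y)\}\subset\mathbb R^d$$
are pairwise disjoint. We have $\|y-y_i\|=O(R)$, $|\kappa-c_i|=O(R)$ and $\eta\le R$, so $Z_i$ lies within $O(R)$ of $(y_i,c_i)$. The covering hypothesis now gives
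$$\frac\eta4\sum_{i\ge2}\operatorname{vol}_m(Y_i)=O(R^{d-D}).\tag{3}$$

*Step 3: the volume of $Y_i$.* By John's theorem, $V_i$ contains an ellipsoid whose dilation by $m$ about its center contains $V_i$. Let its semiaxes have lengths $r_1,\dots,r_m$ and orthonormal directions $e_1,\dots,e_m$. These do not depend on $R$.

The width of $V_i$ along $e_j$ is at most $2mr_j$, so $W_i$ contains $\pm\min\{R,\eta/(8mr_j)\}e_j$. Also, $RV_i'$ contains concentric segments of length $Rr_j$ along the $e_j$. The convex set $Y_i$ therefore contains a cross-polytope whose $j$-th diagonal has length at least $R\omega_j/(4m)$, where
$$\omega_j=\max\Big\{r_j,\ \min\Big\{1,\frac{\eta}{Rr_j}\Big\}\Big\}.$$
Let $w_i(R)=R^{D-1}\prod_j\omega_j$. Since $\operatorname{vol}_m(Y_i)=\Omega(R^m\prod_j\omega_j)$, equation (3) implies
$$\sum_{i\ge2}w_i(R)=O(1/\eta)\qquad\text{for every }R\in[\eta,1].\tag{4}$$

*Step 4: choosing the scale.* Fix $i$, and write $r_j=\eta^{a_j}$ and $R=\eta^{1-t}$, with $t\in[0,1]$. Then $\omega_j=\eta^{\min\{a_j,\max\{0,t-a_j\}\}}$. Replacing $a_j$ by the nearest point $\bar a_j$ of $[0,1]$ does not decrease this exponent. Hence
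$$w_i(R)\ge\eta^{(D-1)(1-t)+\sum_j\varphi(\bar a_j,t)}.$$
By (1), some $R\in[\eta,1]$ has $w_i(R)\ge\eta^{\tau_d(D-1)}$. Rounding this $R$ up to a power of two loses a factor of at most $2^m$. Summing (4) over the $O(\log(1/\eta))$ powers of two in $[\eta,1]$ proves the theorem. ∎

**Corollary 1.** *In a $D$-dimensional subset of $[0,1]^d$, with $D\ge1$, every $\eta$-ladder has $O(\eta^{-1-\tau_d(D-1)}\log(1/\eta))$ terms. Every $\eta$-exposed sequence has $O(\eta^{-\tau_d(D)}\log(1/\eta))$ terms.*

*Proof.* At the cost of a factor $2d$, assume that all witnesses lie on one facet of the frame, say $U\times\{2\}$. For $x=(y,h)$ and $u=(p,2)$ we have $\|u-x\|^2=\|p\|^2-2L_x(p)$, where
$$L_x(p)=\langle p,y\rangle-\tfrac12\big(\|y\|^2+(2-h)^2\big).$$
The coefficients of $L_x$ are a Lipschitz function of $x\in[0,1]^d$, so the covering hypothesis holds. Since $\|u_i-x_i\|\ge1$, a margin of $\eta$ in distance gives a margin of at least $2\eta$ in squared distance. Theorem 1 proves the first claim.

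For an exposed sequence of length $M$, list the functions $L_{x_i}+t\eta$, for integers $0\le t\le1/\eta$, in order of increasing $t$. This list has at least $M/\eta$ terms. It satisfies the hypotheses of Theorem 1 with $D+1$ in place of $D$, and the second claim follows. ∎

### 3.2 A matching construction

The extremal sets are products of Cantor-type sets, lifted to a convex graph. We build them with margins in linear functionals, which allows witnesses to be placed at any prescribed distance.

**Lemma 2.** *Let $1\le D\le d$ and $\eta=2^{-N}$. Each of the following exists in $\mathbb R^d$, has diameter at most $2d$, and is $D$-dimensional with a constant depending only on $d$:*

- *(a) a sequence of $\Omega(\eta^{-\tau_d(D)})$ points $x_i$, with unit vectors $v_i$ such that $\langle v_i,x_i-x_j\rangle\ge\eta/\sqrt d$ for all $j\ne i$;*
- *(b) a sequence of $\Omega(\eta^{-1-\tau_d(D-1)})$ points with the same property for all $j<i$;*
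- *(c) a set of $\Omega(\eta^{-D})$ points at pairwise distance at least $\eta$.*

*Proof.* We prove (a) for every $D\ge0$, since (b) uses it in dimension $D-1$.

*Choosing the digits.* Let $a$ attain the maximum in (1), and put $b_i=\lfloor Na_i\rfloor$. Form a network with a node for each coordinate $i\le m$, a node for each level $j\le N$, and these arcs:

- from the source to $i$, with capacity $b_i$;
- from $i$ to each level $j>b_i$, with capacity $1$;
- from each level to the sink, with capacity $D$.

Consider a cut with $t$ levels on the sink side. The other levels contribute $D(N-t)$. Coordinate $i$ contributes either $b_i$ or at least $\max\{0,t-b_i\}$. The function $\varphi$ is homogeneous, and $1$-Lipschitz in its first argument, so the cut has capacity at least
$$D(N-t)+\sum_i\varphi(b_i,t)\ge N\tau_d(D)-m.$$
Thus some flow has at least this value. Let $f_{ij}\in[0,1]$ be its value on arc $(i,j)$, and let it be $0$ if that arc is absent. Let $J_i$ be the set of levels $j$ at which $\lfloor f_{i1}+\dots+f_{ij}\rfloor$ increases. Then
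$$J_i\subseteq\{b_i+1,\dots,N\},\qquad|J_i|\le b_i,\qquad\sum_i|J_i|\ge N\tau_d(D)-2m.$$
Moreover, any $t$ consecutive levels contain at most $Dt+m$ elements of the sets $J_i$, counted with multiplicity.

*The product set.* Define
$$Q_i=\Big\{\eta\sum_{j\in J}2^{j-1}:J\subseteq J_i\Big\}\subset[0,1),\qquad Q=Q_1\times\dots\times Q_m.$$
Then $|Q|\ge4^{-m}\eta^{-\tau_d(D)}$. Within any dyadic cube, $Q$ meets at most $2^{Dt+m}$ of the dyadic cubes that are $2^t$ times smaller. Hence $Q$ is $D$-dimensional. Distinct elements of $Q_i$ differ by at least $2^{b_i}\eta\ge|Q_i|\eta$.

*The lift.* With the convention $\operatorname{sgn}0=0$, set
$$F(y)=\sum_{i=1}^m\frac1{|Q_i|}\sum_{w\in Q_i}|y_i-w|,\qquad\gamma_i(y)=\frac1{|Q_i|}\sum_{w\in Q_i}\operatorname{sgn}(y_i-w).$$
The inequality $|y_i'-w|\ge|y_i-w|+\operatorname{sgn}(y_i-w)(y_i'-y_i)$ always holds, and it has slack $|y_i'-y_i|$ when $w=y_i$. For distinct $y,y'\in Q$ we therefore get
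$$F(y')-F(y)-\langle\gamma(y),y'-y\rangle\ge\sum_i\frac{|y_i'-y_i|}{|Q_i|}\ge\eta.\tag{5}$$
Take the points $(y,F(y))$, for $y\in Q$, with the unit vectors in the directions $(\gamma(y),-1)$. Since $\|(\gamma(y),-1)\|\le\sqrt d$, inequality (5) gives the required margin. The map $(y,h)\mapsto(y,F(y)-h)$ is bi-Lipschitz, so the dimension is preserved. The diameter bound follows from $0\le F\le m$ on $[0,1]^m$. This proves (a).

For (b), construct $Q$ in dimension $D-1$. Take the points $(y,F(y)-t\eta)$, for $y\in Q$ and integers $0\le t<1/\eta$, in order of increasing $t$ and with the same unit vectors. Comparing $(y,t)$ with an earlier pair $(y',t')$ adds $(t-t')\eta\ge0$ to the left side of (5). Either $y\ne y'$ or $t>t'$, so the margin holds. The set is a bi-Lipschitz image of a subset of $Q\times[0,1]$, and is thus $D$-dimensional.

For (c), form the product set with $d$ coordinates and $f_{ij}=D/d$ for all $i,j$. ∎

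## 4 Lower bounds

We now turn these sets into hard streams. The main reduction presents two candidate points. Exactly one of them has a close neighbor in the past, and every good solution must contain that one.

**Theorem 2.** *Fix $d\ge2$, $D\in[1,d]$, $\alpha>1$ and $\rho\ge1$. Let $k>2d$ and $z\ge1$, and let $g$ and $\varepsilon$ be sufficiently small. Consider randomized algorithms that succeed with probability at least $2/3$ on inputs that satisfy the separation assumption with $\beta=\alpha-g$ and are $D$-dimensional with a suitable constant $\Lambda_0(d)$.*

1. *A $\rho$-approximation in insertion-only streams needs $\Omega(z+kg^{-\tau_d(D)})$ bits.*
2. *A $\rho$-approximation in sliding windows needs $\Omega(z+kg^{-1-\tau_d(D-1)})$ bits, provided that $n$ is at least a suitable constant times this quantity.*
3. *A $(1+\varepsilon)$-approximation needs $\Omega(k\varepsilon^{-D})$ bits. This holds in insertion-only streams, and in windows of length at least a suitable constant times $z+k\varepsilon^{-D}$.*

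*The constants depend only on $d$, $\alpha$ and $\rho$. The window bounds hold already for $\Delta=2$.*

*Proof.* Let $\sigma=1/(8\rho\sqrt d)$. Place *sites* along a line at spacing $10\alpha$. Every point will lie within $2\alpha$ of a site, so points at different sites are at distance at least $6\alpha$.

Apart from $O(d)$ points, each site will hold a subset of a segment or of a scaled set from Lemma 2. The whole stream is then $D$-dimensional. Indeed, a ball of radius $R\le\alpha$ meets $O(1)$ sites. A larger ball meets $O(R/\alpha)$ sites, which can be covered by $O((R/\alpha)(\alpha/r)^D)$ balls of radius $r\le\alpha$, or by $O(R/r)$ balls of radius $r\ge\alpha$. Both counts are $O((R/r)^D)$, because $D\ge1$.

In every instance the inliers form exactly $k$ *groups*, each of diameter less than the diversity required of the output. A correct output thus contains one point from each group. A *filler* is a group of two points at distance $\sigma$, alone at a site. The two *anchors* are the groups $\{0,\sigma\}$ and $\{1-\sigma,1\}$, placed on a line at a site of their own.

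*The gap term.* Take the sequence of Lemma 2(a) for insertion-only streams, and that of Lemma 2(b) for windows. Use the least power of two $\eta\ge2d^{3/2}g/\sigma$, and scale the sequence by $\sigma/(2d)$. This gives points $x_1,\dots,x_M$ with diameter at most $\sigma$ and margins $\langle v_i,x_i-x_j\rangle\ge g$. After truncating if necessary, $M=\Theta(g^{-\tau_d(D)})$ or $M=\Theta(g^{-1-\tau_d(D-1)})$, respectively. The *probe* $u_i=x_i+\beta v_i$ satisfies
$$\|u_i-x_i\|=\beta,\qquad\|u_i-x_j\|\ge\langle v_i,u_i-x_j\rangle\ge\beta+g=\alpha.\tag{6}$$
The inequality holds for all $j\ne i$ in case (a), and for all $j<i$ in case (b).

Let $h=\lfloor(k-3)/2\rfloor\ge1$. Reserve sites $(c,0)$ and $(c,1)$ for $1\le c\le h$, each with its own translate of this configuration. Alice holds bits $b_{c,i}$, for $c\le h$ and $3\le i\le M$. In rounds $i=M,M-1,\dots,3$, she inserts the copy of $x_i$ at site $(c,b_{c,i})$ for every $c$. She then inserts:

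- the copies of $x_1$ and $x_2$ at all $2h$ reserved sites;
- the anchors and $k-3-2h$ fillers;
- $z-1$ points, each alone at a new site.

She sends the memory state to Bob. To learn $b_{c,i}$, he inserts the probe $u_i$ at both $(c,0)$ and $(c,1)$. In the window model he also inserts distinct points between the two points of the first anchor, until the window has $n$ points and begins with round $i$. These points join that anchor's group. Every round has exactly $h$ points, so Bob knows how many to insert.

By (6), the probe at $(c,b_{c,i})$ has a neighbor at distance $\beta$. The other probe is at distance at least $\alpha$ from every other current point, and so are the $z-1$ lone points. Every remaining point has a neighbor within $\sigma<\beta$. Hence the outliers are the other probe and the lone points.

The $k$ groups are the anchors, the fillers, Alice's $2h$ clusters, and the inlier probe. Any $k$ inliers include two from one group or one from each anchor, so $\ell\le1$. Equality is attained by the outer anchor points, one point of each filler, the copies of $x_1$, and the inlier probe. Thus $\ell=1$ and the separation assumption holds.

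Since $\sigma<1/\rho$, a correct output contains the inlier probe. It cannot contain the other probe, so it reveals $b_{c,i}$. Fact 1 gives a bound of $\Omega(h(M-2))=\Omega(kM)$ bits.

*The term $z$.* Alice holds bits $b_1,\dots,b_z$. She inserts the anchors, $k-3$ fillers, and one point at site $(i,b_i)$ for each $i\le z$. To learn $b_i$, Bob inserts a point at distance $\sigma$ from each of the sites $(i,0)$ and $(i,1)$. This creates one new group and leaves exactly $z$ lone points. Again $\ell=1$ and the assumption holds. A correct output meets the new group, and so reveals $b_i$.

*The accuracy term.* Scale Lemma 2(c) to obtain a set $P$ of $\Theta(\varepsilon^{-D})$ points, with diameter at most $1/(8\sqrt d)$ and pairwise distances at least $4\sqrt d\,\varepsilon$. At each of $k-2d$ sites, Alice inserts two fixed points of a copy of $P$, and a subset of the others determined by her bits. She also inserts $z$ lone points. To learn whether a point $x$ is present, Bob inserts the $2d$ groups $\{x+e,\ x+(1-\varepsilon)e\}$, where $e$ ranges over the signed coordinate vectors.

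There are $k$ groups, each of diameter at most $1/8$, and $7/8\le\ell\le9/8$. The assumption therefore holds, with the lone points as outliers. If $x$ is present, then $\ell\ge1$, so the output has diversity greater than $1-\varepsilon$ and meets every group.

Let $x+w$ be another point of the same copy of $P$, and choose $e$ with $\langle e,w\rangle\ge\|w\|/\sqrt d$. Since $\|w\|\le1/\sqrt d$,
$$\|w-e\|^2\le1-\|w\|/\sqrt d\le1-4\varepsilon.$$
So $x+w$ is within $1-2\varepsilon$ of $x+e$, and within $1-\varepsilon$ of both points of that group. It cannot be selected. Hence a correct output contains $x$ exactly when $x$ is present, and Fact 1 gives $\Omega(k\varepsilon^{-D})$ bits.

The streams of the last two reductions fit in one window, so these reductions apply to both models. ∎

For $z=1$, the gap reduction forces a number of bits proportional to the stream length. Its instances also satisfy the original assumption of [3], which has $\beta=\alpha$. Under that assumption, every constant-factor one-pass algorithm therefore needs linear memory, even in the plane.

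## 5 Streaming algorithms

We finally show that the exponents of Theorem 2 are attained. We start from the observation in [17] that approximate nearest-neighbor distances suffice to recognize the outliers. The saving comes from using a coarse grid, and preserving distances to each cell accurately only for queries well outside it.

### 5.1 Grid summaries

Partition $\mathbb R^d$ into half-open cubic *cells* of side $s$. For a cell $C$, let $3C$ be the concentric closed cube of side $3s$. Fix $\varepsilon\in(0,1]$. A set $S\subseteq P$ is an *$s$-summary* of $P$ if the following hold for every cell $C$ that meets $P$:

- **(P1)** $|S\cap C|\ge\min\{2,|P\cap C|\}$.
- **(P2)** Every point of $P\cap C$ is within $\varepsilon s\sqrt d$ of $S$.
- **(P3)** $\operatorname{dist}(u,S\cap C)\le\operatorname{dist}(u,P\cap C)+gs$ for all $u\in\partial(3C)$.

Property (P3) extends to every $u\notin3C$: apply it at the point where the segment from $u$ to its nearest point of $P\cap C$ crosses $\partial(3C)$.

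**Lemma 3.** *Let $X=X_0\supseteq\dots\supseteq X_J=T$, where $X_j$ is obtained by replacing a subset of $X_{j-1}$ with an $s_j$-summary of that subset. Suppose that $\sum_js_j\le\ell/(4\sqrt d)$. Then $T$ is a $(1+\varepsilon)$-coreset, and $X_{out}$ consists of the $z$ points of $T$ with the largest nearest-neighbor distances in $T$.*

*Proof.* By (P2), every point of $X$ has a proxy in $T$ within $\varepsilon\ell/4$. Outliers are more than $\ell$ away from all other points. They therefore belong to $T$, and the proxies of inliers are inliers. The proxies of an optimal solution have diversity at least $(1-\varepsilon/2)\ell\ge\ell/(1+\varepsilon)$.

Let $u\in T$ be an inlier, and put $\nu_j=\operatorname{dist}(u,X_j\setminus\{u\})$. Suppose that step $j$ removes its nearest neighbor, from a cell $C$. If $u\notin3C$, then (P3) gives $\nu_j\le\nu_{j-1}+gs_j$. If $u\in3C$, then by (P1) the cell keeps a point other than $u$, and $\nu_j\le2\sqrt d\,s_j\le\ell/2<\beta\ell$. Consequently,
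$$\nu_J\le\beta\ell+g\sum_js_j<\alpha\ell.$$
The outliers still have nearest-neighbor distance at least $\alpha\ell$ in $T$, which proves the lemma. ∎

Once the outliers are removed from $T$, exhaustive search gives a $(1+\varepsilon)$-approximation. GMM gives a $2(1+\varepsilon)$-approximation in polynomial time.

Call a cell *crowded* for a set if it contains at least two of its points. Let $B=(32\sqrt d+2)^dk$. A set is *$s$-light* if it meets at most $B+z$ cells, at most $B$ of which are crowded.

**Fact 2.** *If $\ell/(16\sqrt d)<s\le\ell/(8\sqrt d)$, then every subset of $X$ is $s$-light.*

*Proof.* Each outlier is alone in its cell. A maximal set of inliers at pairwise distance greater than $\ell$ has fewer than $k$ points. The balls of radius $\ell$ around these points cover $X_{in}$, and each meets at most $(2\ell/s+2)^d\le B/k$ cells. ∎

Properties (P1) and (P2) are easy to maintain. We keep the two newest points of each cell, and the newest point in each of its subcells of side $s/\lceil1/\varepsilon\rceil$. On $D$-dimensional data this takes $O(\varepsilon^{-D})$ points per cell.

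For (P3), rescale the cell to the unit cube and let $\theta=g/5$. Fix a grid $A\subset\Gamma$ of $O(g^{-m})$ points such that every point of $\Gamma$ is within $\theta$ of $A$. This grid is enumerated when needed and is never stored. An error of $3\theta$ on $A$ gives an error of at most $5\theta=g$ on $\Gamma$.

Both algorithms use merge-and-reduce [7]. A point enters as a *block* of rank $0$. Whenever two blocks have the same rank $r$, a reduction rule selects a subset of their union, which replaces them as a block of rank $r+1$.

### 5.2 Insertion-only streams

We filter the points before merging them, an idea also used in [14]. This makes the number of ranks independent of the stream length.

**Lemma 4.** *For a $D$-dimensional stream of points in one cell, (P3) can be maintained deterministically with $O(g^{-\tau}\log^{\tau+3}(1/g))$ stored points, where $\tau=\tau_d(D)$.*

*Proof.* Let $H=\lceil\log_2(2+\sqrt d|A|/\theta)\rceil$ and $\eta=\theta/H$. Let $E=O(\eta^{-\tau}\log(1/\eta))$ be the bound of Corollary 1 on $\eta$-exposed sequences.

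*The reduction rule.* Given a set $S$, say that $x\in S$ *covers* $a\in A$ if $\|a-x\|\le\operatorname{dist}(a,S)+\eta$. Repeatedly select a point that covers the most uncovered elements of $A$, until all are covered.

Let $A'$ be the uncovered set at some step, and suppose that the best point covers $b$ of its elements. For $a\in A'$, let $x(a)$ be a nearest point of $S$. Join $a$ to every other element of $A'$ that $x(a)$ covers. The resulting graph has at most $(b-1)|A'|$ edges. By Turán's theorem, it has an independent set $I$ with $|I|\ge|A'|/(2b)$.

The points $x(a)$, for $a\in I$, are distinct and $\eta$-exposed, with the elements of $I$ as witnesses. Hence $b\ge|A'|/(2E)$. The rule thus selects $O(E\log|A|)$ points, and it increases distances from $A$ by at most $\eta$.

*The filter.* Let $P'$ be the set of points admitted so far, and let $K$ be the union of the blocks. The first point is admitted. A later point $x$ is admitted exactly when $\|a-x\|<\operatorname{dist}(a,K)-2\theta$ for some $a\in A$.

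While $|P'|\le2^H$, all ranks are at most $H$, so $\operatorname{dist}(a,K)\le\operatorname{dist}(a,P')+\theta$ on $A$. Each further admission then lowers some $\operatorname{dist}(a,P')$ by more than $\theta$. Each of these distances can fall by at most $\sqrt d$ in total. By induction, $|P'|\le1+\sqrt d|A|/\theta<2^H$ at all times.

A rejected point $x$ satisfies $\operatorname{dist}(a,P')\le\|a-x\|+2\theta$ for all $a\in A$, from its arrival onward. The total error on $A$ is therefore at most $3\theta$. There are at most $H+1$ blocks, each of size $O(E\log|A|)$, which gives the stated bound. ∎

The side of the grid is found by doubling, as in [13].

> **Algorithm 1**
>
> 1. Let $S_0$ be the first $k+z$ points. Set $s\gets div(S_0)/(8\sqrt d)$ and build an $s$-summary $T$ of $S_0$.
> 2. Insert each further point into the summary of its cell. Then, while $T$ is not $s$-light, double $s$, stream $T$ into a new $s$-summary, and let $T$ be the result.
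> 3. At the end, remove the $z$ points with the largest nearest-neighbor distances in $T$, and solve max-min diversification on the rest.

**Theorem 3.** *On a $D$-dimensional stream that satisfies the separation assumption, Algorithm 1 identifies the outliers exactly and computes a $(1+\varepsilon)$-coreset. It does not use $D$ or $\Lambda$, and its memory is*
$$O\Big(z+k\big(\varepsilon^{-D}+g^{-\tau}\log^{\tau+3}(1/g)\big)\Big),\qquad\tau=\tau_d(D).$$

*Proof.* The set $S_0$ contains $k$ inliers, so initially $s\le\ell/(8\sqrt d)$. By Fact 2, doubling occurs only when $s\le\ell/(16\sqrt d)$, so this bound persists. The sides used thus sum to at most $\ell/(4\sqrt d)$. Let $X_j$ consist of the summary held at the end of the $j$-th value of $s$, together with all points not yet read. Lemma 3 applies to this sequence and proves correctness.

After an insertion there are at most $B+z+1$ occupied cells, of which at most $B+1$ are crowded. A cell that is not crowded takes constant space. A crowded cell takes $O(\varepsilon^{-D})$ points plus the bound of Lemma 4. Rebuilding handles only points already stored, so it costs a constant factor in space. ∎

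### 5.3 Sliding windows

A window summary must remain valid for every suffix of its input. Following the approach of Braverman et al. [9], we reduce a block by running an online rule from its newest point to its oldest. The surviving points form a ladder.

**Theorem 4.** *Suppose that every window is $D$-dimensional. There is a deterministic algorithm, not using $D$ or $\Lambda$, that identifies the outliers and returns a $(1+\varepsilon)$-coreset whenever the window satisfies the separation assumption. Its memory is*
$$O\Big(\Big(z+k\big(\varepsilon^{-D}+g^{-1-\tau_d(D-1)}\log^{O(1)}(n/g)\big)\Big)\log(2\Delta)\Big).$$

*Proof.* Run one instance for each side $s=2^j\ell_0/(8\sqrt d)$, with $0\le j\le\log_2\Delta$. The instance maintains an $s$-summary of the longest $s$-light suffix of the window.

Subsets of light sets are light, so the start of this suffix only moves forward. When a point arrives, the new start can be computed from that point and the two newest points of each occupied cell. We delete all stored points older than the new start, discard empty blocks and cells, and then insert the new point. Properties (P1) and (P2) hold, because we keep the newest points of the cells and subcells.

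For (P3), let $H=\lceil\log_2n\rceil$ and $\eta=\theta/H$. Each cell runs merge-and-reduce without a filter. The reduction rule scans its input from newest to oldest and keeps the first point. It keeps each subsequent point $x$ exactly when, for some $a\in A$, every point kept so far is at distance at least $\|a-x\|+\eta$ from $a$.

The kept points form an $\eta$-ladder within the current window. By Corollary 1, each block has $O(\eta^{-1-\tau_d(D-1)}\log(1/\eta))$ points.

At every $a\in A$, a discarded point is matched within $\eta$ by a *newer* kept point. So a reduction increases the distance from $a$ to any suffix of its input by at most $\eta$. By induction, a block of rank $r$ has error at most $r\eta$ on every undeleted suffix of the points it represents.

A block of rank $r$ represents $2^r$ consecutive arrivals in its cell. When two nonempty blocks of rank $r-1$ merge, the window contains all points represented by the newer block and at least one point of the older. Hence $2^{r-1}<n$, that is, $r\le H$. Each cell therefore has at most $H+1$ blocks, and its error on $A$ is at most $\theta$. This proves (P3). Each instance has at most $B$ crowded cells and at most $B+z$ occupied cells, so the memory bound follows.

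On a query, use the smallest $s$ whose suffix is the entire window. By Fact 2, such an $s$ exists and is at most $\ell/(8\sqrt d)$. Lemma 3, with $J=1$, completes the proof. ∎

Theorems 3 and 4 match Theorem 2 up to the stated logarithmic factors and the number of bits in a stored item. For fixed $d$, the update times are polynomial in the memory size and in $1/g$; we have not tried to optimize them.

In particular, the bound of [17] admits two improvements on Euclidean streams: $z$ can be made additive, and the exponent of $1/g$ can be lowered from $D$ to $\tau_d(D)$. No further polynomial improvement is possible. By Lemma 1, the saving $D-\tau_d(D)$ is always positive, and for fixed $D$ it decays exponentially in $d$. So $D$ is the least exponent that is valid in all ambient dimensions.

## References

1. P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM* 51(4), 2004.
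2. P. K. Agarwal, R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica* 72(1), 2015.
3. D. Amagata. Diversity maximization in the presence of outliers. *AAAI*, 2023.
4. S. Arya, G. D. da Fonseca, D. M. Mount. Optimal area-sensitive bounds for polytope approximation. *SoCG*, 2012; arXiv:2306.15648.
5. S. Arya, T. Malamatos, D. M. Mount. Space-time tradeoffs for approximate nearest neighbor searching. *J. ACM* 57(1), 2009.
6. S. Arya, D. M. Mount. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586, 2023.
7. J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* 1(4), 1980.
8. M. de Berg, L. Biabani, M. Monemizadeh. $k$-Center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.
9. V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.
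10. E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.
11. M. Ceccarello, A. Pietracaprina, G. Pucci, E. Upfal. MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. *PVLDB* 10(5), 2017.
12. T. M. Chan, B. S. Sadjad. Geometric optimization problems over sliding windows. *Int. J. Comput. Geom. Appl.* 16, 2006.
13. M. Charikar, C. Chekuri, T. Feder, R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM J. Comput.* 33(6), 2004.
14. V. Cohen-Addad, D. P. Woodruff, S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. *FOCS*, 2023.
15. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
16. I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8(1), 1999.
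17. A. Pietracaprina, G. Pucci, S. Zanon. Streaming algorithms for robust max-min diversification. arXiv:2610.01456, 2026.
18. S. S. Ravi, D. J. Rosenkrantz, G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Oper. Res.* 42(2), 1994.
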